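# THE GMRES SOLUTION OF A SYMMETRIC LYAPUNOV EQUATION IS EVENTUALLY INDEFINITE AWAY FROM BREAKDOWN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GMRES method of Jaimoukha and Kasenally minimises the Frobenius norm of the residual of $AP+PA'+BB'=0$ over a block Krylov subspace. Its solution need not inherit the semidefiniteness of $P$. We show that this failure is systematic when $A$ is symmetric and negative definite. For any block size, the solution at a large step $m$ is indefinite unless the last Arnoldi block is exponentially close to singular. Under the same condition we determine its smallest eigenvalue up to factors depending on the block size and on the condition number of $A$. Suppose further that $B$ is a vector and that the Arnoldi subdiagonal is bounded below relative to $\|A\|_2$. Then semidefiniteness is lost after a number of steps that depends on neither the order nor the condition number of $A$, and for a fixed condition number the number of negative eigenvalues grows linearly in $m$.

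**Key words.** Lyapunov matrix equation, GMRES, Arnoldi, inertia, semidefiniteness, Krylov subspace methods

**AMS subject classifications.** 65F10, 65F45, 15A24

## 1. Introduction.

We study the signs of the eigenvalues of approximate solutions to

$$AP+PA'+BB'=0,\qquad A\in\mathbb R^{N\times N},\quad B\in\mathbb R^{N\times p}. \tag{1}$$

For stable $A$ the solution is a controllability Gramian, so it is positive semidefinite. Balanced truncation works with a factor of this Gramian, and it therefore matters whether an approximation is semidefinite too.

Let $V_m$ be an orthonormal basis of the range of $[B\ AB\ \cdots\ A^{m-1}B]$, and consider approximations $V_mX_mV_m'$ with residual $R_m(X_m)$. The Arnoldi solution $X_m^A$ of Saad [8] satisfies $V_m'R_m(X_m^A)V_m=0$, and it is semidefinite whenever $A+A'\prec0$. The GMRES solution $X_m^{GM}$ of Jaimoukha and Kasenally [3] minimises $\|R_m(X_m)\|_F$. Hu and Reichel [2] developed its counterpart for Sylvester equations.

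The inertia of $X_m^{GM}$ is among the open problems listed in [3]. Lin and Simoncini [5] note that semidefiniteness is not guaranteed. Palitta and Simoncini [7] exhibit eigenvalues of the wrong sign in a numerical example and impose semidefiniteness as a constraint. Lund and Palitta [6] instead modify the Arnoldi equation by a low-rank term. As far as we know, none of this work decides whether indefiniteness is an accident of particular data or something that must happen, or determines how large it is.

We answer these questions for symmetric negative definite $A$, scaled so that $\|A\|_2\le1$. Let $\kappa=\|A^{-1}\|_2$, and let $A_{j+1,j}$ be the subdiagonal Arnoldi blocks.

- If $\sigma_{\min}(A_{m+1,m})\ge Ce^{-cm}$, then $X_m^{GM}$ is indefinite, and $-\lambda_{\min}(X_m^{GM})$ is comparable to a quantity read off from the last diagonal block of $X_m^A$. The constants depend only on $\kappa$ and $p$ (Theorem 2.4). For $p=1$, an exponential threshold is necessary (Theorem 2.5).
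- If $p=1$ and the subdiagonal entries are at least $\beta_*>0$, then $X_m^{GM}$ is indefinite for $m\ge m_0(\beta_*)$, whatever $N$ and $\kappa$ may be (Theorem 3.2).
- Under the same hypothesis, $X_m^{GM}$ has at least $cm$ negative eigenvalues for large $m$, with constants depending on $\kappa$ and $\beta_*$ (Theorem 3.5).

Integral representations of Gramians are standard in the analysis of the Arnoldi method [1], [9]. The new ingredients here are two representations of the GMRES solution. Section 2 writes it as the Gramian of a system of twice the order minus a small correction, and treats the block case. Section 3 describes its trailing corner by an analytic kernel when $p=1$. Two examples are worked out in §4, and §5 lists open problems.

## 2. The block GMRES solution.

Throughout the paper, $A=A'$ and the eigenvalues of $-A$ lie in $[a,1]$, where $a=1/\kappa>0$. Multiplying $A$ by a positive number does not change the inertia of $X_m^{GM}$, so $\kappa$ may be taken to be the condition number. We assume that the Krylov space has full dimension $n=mp$. The block Arnoldi process gives

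$$AV_m=V_mA_m+Q_{m+1}A_{m+1,m}E_m',\qquad B=V_mB_m,$$

where $[V_m\ Q_{m+1}]$ has orthonormal columns and $E_m$ consists of the last $p$ columns of $I_n$. We abbreviate

$$T=-A_m,\quad b=B_m,\quad E=E_m,\quad J=EA_{m+1,m}'A_{m+1,m}E',\quad X=X_m^{GM},\quad X^A=X_m^A .$$

Then $T$ is symmetric and block tridiagonal with spectrum in $[a,1]$, $\|J\|_2\le1$, and

$$E'T^jb=0\quad(0\le j\le m-2),\qquad E'T^{m-1}b\ne0. \tag{2}$$

Put $\mathcal LY=TY+YT$ and $\mathcal NY=\mathcal L^2Y+JY+YJ$. Equations (23) and (36) of [3] read

$$\mathcal LX^A=bb',\qquad \mathcal NX=\mathcal L(bb'). \tag{3}$$

For symmetric $Y$ we have $\operatorname{tr}(Y\mathcal NY)=\|AV_mYV_m'+V_mYV_m'A\|_F^2$. Hence $\mathcal N$ is a self-adjoint operator on the symmetric matrices with spectrum in $[4a^2,4]$.

Taking traces in (3) gives $\operatorname{tr}((4T^2+2J)X)=2\operatorname{tr}(b'Tb)>0$. Thus $X$ always has a positive eigenvalue, and it is indefinite exactly when it has a negative one.

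**PROBLEM 2.1.** Decide when $X$ has a negative eigenvalue, and find the size of the most negative one.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|G\|_L^2=\frac1{2\pi}\int_{\mathbb R}\|G(i\omega)\|^2d\omega$. Set $g(s)=(s+T)^{-1}b$ and $F(s)=E'g(s)$. By Parseval's identity and (2),

$$X^A=\frac1{2\pi}\int g(i\omega)g(i\omega)^*d\omega,\qquad E'T^jg(s)=(-s)^jF(s)\quad(j\le m-1). \tag{4}$$

The two quantities that govern the answer are

$$\xi=\operatorname{tr}(E'X^AE)=\|F\|_L^2>0,\qquad \eta=\operatorname{tr}(JX^AJ)=\|Jg\|_L^2\ \ge\ \sigma_{\min}(A_{m+1,m})^4\,\xi . \tag{5}$$

The letters $c$ and $C$ denote positive constants that may change from line to line. We use two classical facts; see [10].

**(P)** Fix a nondegenerate segment or disc. For a polynomial of degree at most $d$, the sum of the moduli of the coefficients is at most $C^{d+1}$ times its $L^2$ norm on that set.

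**(W)** Let $f$ be analytic near a compact set with connected complement. Then there are $\vartheta<1$ and polynomials $h_l$ of degree at most $l$ with $|h_l-f|\le C\vartheta^l$ on that set.

### 2.1. A splitting of the solution.

For $\operatorname{Re}s>-a$, let $Q(s)=(s+T)^2+J$, and let $\gamma(s)$ be the cosine of the angle between $a+s$ and $1+s$.

**LEMMA 2.1.** *For $\operatorname{Re}s>-a$ and $v\in\mathbb C^n$,*

$$|v^*Q(s)v|\ge\gamma(s)\|(s+T)v\|^2,\qquad \gamma(s)\ge\Big(\frac{a+\operatorname{Re}s}{1+\operatorname{Re}s}\Big)^{1/2}.$$

*If $\operatorname{Re}s\ge0$, then also $\gamma(s)\ge|s|/(1+|s|)$.*

*Proof.* Write $a+s=\alpha_0+i\omega$ and $1+s=\alpha_1+i\omega$. The angle $\Delta$ between them is acute, and

$$\tan\Delta=\frac{|\omega|(\alpha_1-\alpha_0)}{\alpha_0\alpha_1+\omega^2}\le\frac{\alpha_1-\alpha_0}{2\sqrt{\alpha_0\alpha_1}}.$$

This gives $\gamma(s)\ge\sqrt{\alpha_0/\alpha_1}$. If $\operatorname{Re}s\ge0$ and $s\neq0$, then $\Delta$ is at most the angle between $s$ and $1+s$, whose cosine is at least $|s|/|1+s|$.

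Next, $Q(s)=V_m'(s-A)^2V_m$. The arguments of the numbers $(s+\lambda)^2$, $\lambda\in[a,1]$, lie within $\Delta$ of one direction. Diagonalising $A$ therefore gives

$$|v^*Q(s)v|\ge\gamma(s)\|(s-A)V_mv\|^2\ge\gamma(s)\|(s+T)v\|^2.\qquad\square$$

**THEOREM 2.2.** *The matrix $\mathcal A=\begin{bmatrix}-T&-I\\ J&-T\end{bmatrix}$ is stable. Define $W\succeq0$ and $Z\succeq0$ by*

$$\mathcal A\begin{bmatrix}W&Y'\\Y&Z\end{bmatrix}+\begin{bmatrix}W&Y'\\Y&Z\end{bmatrix}\mathcal A'+\begin{bmatrix}bb'&0\\0&0\end{bmatrix}=0. \tag{6}$$

*Then*

$$X=W-S,\qquad S=2\mathcal N^{-1}Z,\qquad \|S\|\le\tfrac12\kappa^2\operatorname{tr}Z\le\tfrac12\kappa^5\eta. \tag{7}$$

*Proof.* For $\operatorname{Re}s>-a$, Lemma 2.1 shows that $Q(s)$ is invertible and that

$$\|(s+T)Q(s)^{-1}\|_2\le\frac1{\gamma(s)|a+s|}.$$

The system $(s-\mathcal A)[u;\rho]=[f_1;f_2]$ is equivalent to

$$Q(s)u=(s+T)f_1-f_2,\qquad \rho=f_1-(s+T)u. \tag{8}$$

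Hence the eigenvalues of $\mathcal A$ have real part at most $-a$.

The first block column of (6) says that $\mathcal LW=bb'-Y-Y'$ and $\mathcal LY=JW-Z$. Applying $\mathcal L$ to the first equation and substituting the second gives $\mathcal NW=\mathcal L(bb')+2Z$. By (3), $X=W-S$.

Now let $u(s),\rho(s)$ solve (8) with $f_1=b$ and $f_2=0$. Then $W=\frac1{2\pi}\int uu^*d\omega$ and $Z=\frac1{2\pi}\int\rho\rho^*d\omega$. Moreover

$$Q(g-u)=Jg,\qquad \rho=(s+T)(g-u)=(s+T)^{-1}Ju. \tag{9}$$

On the imaginary axis it follows that

$$\|\rho\|\le\kappa^{3/2}\|Jg\|,\qquad \|Jg\|\le(1+|s|+\kappa)\|\rho\|. \tag{10}$$

Thus $\operatorname{tr}Z\le\kappa^3\eta$. The bound on $S$ follows from $\|Z\|\le\operatorname{tr}Z$ and the lower bound $4a^2$ for $\mathcal N$. □

*Remark 2.1.* The matrix $W$ is a semidefinite substitute for $X$. It is obtained from one standard Lyapunov equation of order $2n$, in $O(n^3)$ operations. By least squares orthogonality,

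$$\|R_m(W)\|_F^2=\|R_m(X)\|_F^2+\operatorname{tr}(S\mathcal NS)\le\|R_m(X)\|_F^2+\kappa^2\|Z\|_F^2 .$$

### 2.2. The smallest eigenvalue.

Although $S$ is small, there are directions in which $W$ is much smaller. The next lemma constructs them.

**LEMMA 2.3.** (a) *There is $M\ge1$, depending only on $p$, such that both $G=F$ and $G=Jg$ satisfy*

$$\|G(i\omega)\|\le(M/|\omega|)^m\|G\|_L\qquad(|\omega|\ge1).$$

(b) *Fix $d\ge0$. There are $c,C$, depending only on $\kappa,p,d$, with the following property. If $m\ge C$ and $y=\sum_{j=0}^dT^jEv_j$ with $v_j\in\mathbb C^p$ and $\sum\|v_j\|\le1$, then some $\tilde y\in\mathbb C^n$ satisfies*

$$\|\tilde y-y\|\le Ce^{-cm},\qquad \tilde y^*W\tilde y\le Ce^{-cm}\xi .$$

*Proof.* (a) By (2), each entry of $G$ has the form $q(s)/\det(s+T)$ with $\deg q\le n-m$. For $|\omega|\le1$ we have $|\det(i\omega+T)|\le2^{n/2}$. So (P) bounds the sum of the moduli of the coefficients of $q$ by $C^n\|G\|_L$. For $|\omega|\ge1$ we have $|\det(i\omega+T)|\ge|\omega|^n$, and the claim follows.

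(b) Since $\|\mathcal A\|_2\le2$, the spectrum of $\mathcal A$ lies in the interior of

$$\mathcal D=\{s:\ \operatorname{Re}s\le-a/2,\ |s|\le3\}.$$

By (8) and Lemma 2.1, the resolvent of $\mathcal A$ is bounded on $\partial\mathcal D$ in terms of $\kappa$ alone.

By (W), there is a polynomial $h$ of degree at most $l$ with $|h-1|\le C\vartheta^l$ on $\mathcal D$ and $|h|\le C\vartheta^l$ on the segment $[-2Mi,2Mi]$. By (P), $|h(i\omega)|\le C^{l+1}|\omega|^l$ for $|\omega|\ge1$. Define

$$[\tilde y^*\ \ \hat y^*]=[y^*\ \ 0]\,h(\mathcal A).$$

Cauchy's formula on $\partial\mathcal D$ gives $\|\tilde y-y\|+\|\hat y\|\le C\vartheta^l$.

Suppose that $l+d\le m-1$. By (2), $\mathcal A^r[b;0]=[(-T)^rb;0]$ for $r\le m-1$, and so $[y^*\ 0]\mathcal A^r[b;0]=0$ for $r<l$. Since $(h(\mathcal A)-h(s))(s-\mathcal A)^{-1}$ is a polynomial in $\mathcal A$ of degree less than $l$, we obtain

$$\tilde y^*u(s)+\hat y^*\rho(s)=h(s)\,y^*u(s).$$

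By (4), (9) and (10), on the imaginary axis we have $\|\rho\|\le C\|F\|$ and $\|y^*u\|\le C(1+|s|)^d\|F\|$. Split the integral at $|\omega|=2M$ and use (a) on the outer part. This gives

$$\tilde y^*W\tilde y=\|\tilde y^*u\|_L^2\le C\vartheta^{2l}\xi+C^{l+1}\xi\int_{2M}^\infty\omega^{2l+2d}\Big(\frac M\omega\Big)^{2m}d\omega\le\big(C\vartheta^{2l}+C^{l+1}4^{-m}\big)\xi .$$

Now take $l=\lfloor\theta m\rfloor$ with $\theta>0$ small. □

We can now solve Problem 2.1 away from breakdown.

**THEOREM 2.4.** *There are $c,C>0$, depending only on $\kappa$ and $p$, such that if $\sigma_{\min}(A_{m+1,m})\ge Ce^{-cm}$, then $X_m^{GM}$ is indefinite and*

$$c\,\eta\le-\lambda_{\min}(X_m^{GM})\le\tfrac12\kappa^5\eta .$$

*Proof.* The upper bound follows from (7). Since $\sigma_{\min}(A_{m+1,m})\le1$, we may assume that $m$ is large by enlarging $C$.

By Lemma 2.3(a), at least half of $\|Jg\|_L^2$ comes from $|\omega|\le2M$. Hence (10) gives

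$$\operatorname{tr}Z\ge c\,\eta>0. \tag{11}$$

By (9), each column of $\rho(s)$ has the form $(s+T)^{-1}Ev$. For $s=i\omega$ and $\lambda\in[a,1]$,

$$\operatorname{Re}\frac{a+s}{\lambda+s}=\frac{a\lambda+\omega^2}{\lambda^2+\omega^2}\ge a .$$

Therefore $\|E'(s+T)^{-1}Ev\|\ge a\|v\|/|a+s|\ge a\|(s+T)^{-1}Ev\|$. Squaring and integrating gives $\sqrt p\,\|Z\|\ge\operatorname{tr}(E'ZE)\ge a^2\operatorname{tr}Z$. As the spectrum of $\mathcal N$ is bounded by $4$,

$$\frac1{2\pi}\int\operatorname{tr}(\rho^*S\rho)\,d\omega=2\operatorname{tr}(Z\mathcal N^{-1}Z)\ge\frac{a^4}{2p}(\operatorname{tr}Z)^2 .$$

Since $\|\rho\|_L^2=\operatorname{tr}Z$, there are $s\in i\mathbb R$ and a unit vector $v$ such that

$$y_0=(1+s)(s+T)^{-1}Ev=\sum_{j\ge0}(1+s)^{-j}(I-T)^jEv$$

satisfies $y_0^*Sy_0\ge\frac{a^4}{2p}\|y_0\|^2\operatorname{tr}Z$. Here $1\le\|y_0\|\le\kappa$.

The terms of the series have norm at most $(1-a)^j$, and $\|S\|\le\frac12\kappa^2\operatorname{tr}Z$. We may therefore truncate the series at a degree $d=d(\kappa,p)$ and obtain $y=\sum_{j\le d}T^jEv_j$ with $\sum\|v_j\|\le C$ and $y^*Sy\ge c\operatorname{tr}Z$.

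Apply Lemma 2.3(b) to a fixed multiple of $y$. For large $m$, together with (11), it yields $\tilde y$ with $\|\tilde y\|\le C$ and

$$\tilde y^*X\tilde y=\tilde y^*W\tilde y-\tilde y^*S\tilde y\le C_1e^{-c_1m}\xi-c_2\eta .$$

By (5), the right-hand side is at most $-c_2\eta/2$ as soon as $\sigma_{\min}(A_{m+1,m})^4\ge(2C_1/c_2)e^{-c_1m}$. □

For $p=1$ we write $\beta_j=|A_{j+1,j}|$ and $\beta=\beta_m$, so that $J=\beta^2EE'$ and $\eta=\beta^4\xi$. In this case $F$ is a constant multiple of $1/\det(s+T)$, and hence

$$(1+\kappa^2\omega^2)^{-m}\le|F(i\omega)/F(0)|^2\le(1+\omega^2)^{-m}. \tag{12}$$

The next result shows that the threshold in Theorem 2.4 has the correct form.

**THEOREM 2.5.** *There is $C$, depending only on $\kappa$, such that $X_m^{GM}\succ0$ whenever $p=1$ and $\beta_m\le C^{-m}$.*

*Proof.* Every real unit vector has the form $y=h(T)E$ with $\deg h<m$. The moduli of the coefficients of $h$ sum to at least $1$. By (4), $y'g(s)=h(-s)F(s)$. Applying (P) on $[-i,i]$ and using (12), we get $\|y'g\|_L\ge C_1^{-m}\sqrt\xi$.

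By (9) and (10), $\|y'(g-u)\|_L\le\kappa^{5/2}\beta^2\sqrt\xi$. By (7), $|y'Sy|\le\frac12\kappa^5\beta^4\xi$. Hence $y'Xy=\|y'u\|_L^2-y'Sy>0$ if $2\kappa^{5/2}\beta^2\le C_1^{-m}$. □

*Remark 2.2.* For $p=1$, the conjugate gradient residual for $Ax=B$, started from zero, has norm $\|r_m\|=\beta|F(0)|$. By (12), $\xi\asymp F(0)^2/\sqrt m$. Under its hypothesis, Theorem 2.4 therefore states that

$$-\lambda_{\min}(X_m^{GM})\asymp\beta_m^2\|r_m\|^2/\sqrt m ,$$

with constants depending only on $\kappa$.

## 3. The single-input case.

In this section $p=1$, and we ask two finer questions.

**PROBLEM 3.1.** Does the step at which semidefiniteness is lost grow with the condition number? How many eigenvalues become negative?

### 3.1. A kernel for the trailing corner.

Let $\nu$ be the probability measure on $[a,1]$ defined by $\int f\,d\nu=E'f(T)E$. If $q$ is monic of degree $d<m$, then entry $m-d$ of $q(T)E$ shows that

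$$\int|q|^2d\nu\ge(\beta_{m-1}\cdots\beta_{m-d})^2. \tag{13}$$

Put $z=XE$ and define

$$D(x)=1+\beta^2E'(x+T)^{-2}E,\qquad \psi(x)=E'(x+T)^{-2}z,\qquad \chi=\frac{\beta^4\psi}{D},$$

$$K(x,y)=\frac{\chi(x)+\chi(y)}{(x+y)^2},\qquad \mu_r=\frac1{2\pi}\int|\omega|^r|F(i\omega)|^2d\omega .$$

Thus $\mu_0=\xi$.

**LEMMA 3.1.** (a) *$|D(s)|\ge\gamma(s)$ for $\operatorname{Re}s>-a$. In particular, $\chi$ is analytic there.*

(b) *$\mu_{r+2}\le\dfrac{r+1}{2m-r-3}\,\mu_r$ for $0\le r<2m-3$.*

(c) *For $2\le j,l\le m-1$,*

$$\Big|E'T^jXT^lE-\iint x^jy^lK(x,y)\,d\nu(x)\,d\nu(y)\Big|\le\mu_{j+l}+\mu_j+\mu_{j-1}+\mu_l+\mu_{l-1}.$$

*Proof.* (a) Let $v=(s+T)^{-2}E$. Then $Q(s)v=D(s)E$, and Lemma 2.1 gives $|D(s)|\,|E'v|\ge\gamma(s)\|(s+T)^{-1}E\|^2$. Also $|E'v|\le\|(s+T)^{-1}E\|^2$.

(b) The function $w(\omega)=|F(i\omega)|^2$ is a multiple of $\prod_k(\omega^2+\lambda_k(T)^2)^{-1}$. Hence $-(1+\omega^2)\,\omega\,dw/d\omega\ge2m\omega^2w$. Multiply by $\omega^r$ and integrate by parts over $(0,\infty)$. This gives $(r+1)\mu_r+(r+3)\mu_{r+2}\ge2m\mu_{r+2}$.

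(c) By (3),

$$X=X^A-\beta^2\mathcal L^{-2}(Ez'+zE'),\qquad \mathcal L^{-2}Y=\int_0^\infty\tau e^{-\tau T}Ye^{-\tau T}d\tau. \tag{14}$$

Multiplying by $E$ and using $X^AE=F(T)b$, we find $D(T)z=F(T)b-\beta^2\psi(T)E$. Set $z_1=(F/D)(T)b$ and substitute for $z$ in (14):

$$X=X^A-\beta^2\mathcal L^{-2}(Ez_1'+z_1E')+\mathcal L^{-2}\big(\chi(T)EE'+EE'\chi(T)\big).$$

The last term produces the double integral. By (4), the first contributes at most $\mu_{j+l}$.

For the middle term we use Cauchy's formula. If $G$ is a strictly proper rational function with no poles in $\operatorname{Re}s\ge0$, then

$$G(T)b=\frac1{2\pi}\int G(-i\omega)g(i\omega)\,d\omega. \tag{15}$$

We have $E'T^j\mathcal L^{-2}(z_1E')T^lE=E'G(T)b$, where

$$G(s)=s^j\,\big[E'(s+T)^{-2}T^lE\big]\,F(s)/D(s).$$

On the imaginary axis the bracket has modulus at most $1$, because $l\ge2$. By (a) and Lemma 2.1, $|1/D(i\omega)|\le1+1/|\omega|$. So (15) bounds this term by $\mu_j+\mu_{j-1}$. Its transpose is treated in the same way, and $\beta\le1$. □

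The kernel explains the loss of semidefiniteness. For large $x$, the function $\chi(x)$ behaves like $\beta^4(E'XE)x^{-2}$. The real part of $x^{-2}$ takes both signs in the right half-plane, whereas a positive kernel would satisfy

$$K(x,\bar x)=\frac{\operatorname{Re}\chi(x)}{2(\operatorname{Re}x)^2}\ge0. \tag{16}$$

The next two subsections turn this observation into proofs.

### 3.2. A bound independent of the condition number.

The following proof passes to a limit at the trailing end of $T$, in the manner of the right limits used for Jacobi matrices [4].

**THEOREM 3.2.** *For every $\beta_*>0$ there is $m_0$, depending only on $\beta_*$, with the following property. If $p=1$, $m\ge m_0$, and $\beta_j\ge\beta_*$ for $m-m_0<j\le m$, then $X_m^{GM}$ is indefinite.*

*Proof.* We first derive bounds with absolute constants from the assumption $X\succeq0$, for $m\ge6$. Put

$$|y|_X=(y'Xy)^{1/2},\qquad \delta_l=|T^lE|_X,\qquad \Gamma_l=\sup_{t\ge0}|e^{-tT}T^lE|_X .$$

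Let $l\in\{2,3\}$ and $y=e^{-tT}T^lE$. By (14) and the Cauchy–Schwarz inequality for $X$,

$$|y'Xy-y'X^Ay|\le2\delta_0\Gamma_l\int_0^\infty\tau\,E'e^{-\tau T}y\,d\tau\le2\delta_0\Gamma_l .$$

Also $y'X^Ay=\int_t^\infty(E'T^le^{-\tau T}b)^2d\tau\le\mu_{2l}$, with equality at $t=0$. Therefore

$$\Gamma_l\le\sqrt{\mu_{2l}}+2\delta_0,\qquad \mu_{2l}\le\delta_l^2+2\delta_0\Gamma_l .$$

Together these give $\sqrt{\mu_{2l}}\le\delta_l+4\delta_0$. Lemma 3.1(b) gives $\mu_6\le\mu_4$, so $\delta_3\le\delta_2+6\delta_0$.

For $y=T^lE$ with $l=0,1$ we have $y'b=0$, and hence $y'(\mathcal NX)y=0$ by (3). Expanding this identity yields $\delta_{l+1}^2\le\delta_l(\delta_{l+2}+\delta_0)$. The case $l=1$ now gives $\delta_2\le\delta_1+7\delta_0$, and the case $l=0$ then gives $\delta_1\le4\delta_0$. Consequently

$$\delta_1\le4\delta_0,\qquad \sqrt{\mu_4}\le15\delta_0,\qquad \Gamma_2\le17\delta_0. \tag{17}$$

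In particular $\delta_0>0$. Rescale $B$ so that $\delta_0=1$.

The function $\zeta(t)=E'Xe^{-tT}E$ satisfies $\zeta(0)=1$, $|\dot\zeta(0)|\le4$ and $|\ddot\zeta|\le17$. Since $\psi(x)=\int_0^\infty te^{-xt}\zeta(t)\,dt$, we obtain

$$|\psi(x)-x^{-2}|\le8(\operatorname{Re}x)^{-3}+51(\operatorname{Re}x)^{-4}\qquad(\operatorname{Re}x>0). \tag{18}$$

In the same half-plane, $|1/D(x)|\le1+1/|x|$ and $|D(x)-1|\le|x|^{-2}$. None of these bounds involves $\kappa$.

Suppose now that the theorem is false. Then there is a sequence of problems with $X\succeq0$ and $\delta_0=1$, along which the number of trailing subdiagonal entries that are at least $\beta_*$ tends to infinity. Pass to a subsequence along which $\beta\to\beta_\infty\ge\beta_*$ and $\nu\to\nu_\infty$ weakly on $[0,1]$. By Montel's theorem we may also assume that $\chi\to\chi_\infty$ locally uniformly in $\operatorname{Re}x>0$. Let $K_\infty$ be the kernel formed from $\chi_\infty$.

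On the ray $\arg x=\pi/3$, (18) gives $\chi_\infty(x)=\beta_\infty^4x^{-2}+O(|x|^{-3})$. Hence

$$\operatorname{Re}\chi_\infty(x)<0\quad\text{for some }x\text{ with }\operatorname{Re}x>0. \tag{19}$$

On $(0,1]$ we have $D\ge1$, so $|\chi(x)|\le60x^{-4}$ and $|x^6y^6K(x,y)|\le60x^2y^2$. Thus $x^6y^6K$, extended by zero, converges uniformly on $[0,1]^2$. By (17), Lemma 3.1(b) and $\mu_5^2\le\mu_4\mu_6$, we have $\mu_r\to0$ for each fixed integer $r\ge5$. Lemma 3.1(c) and $X\succeq0$ now imply that

$$\iint f(x)f(y)\,x^6y^6K_\infty(x,y)\,d\nu_\infty(x)\,d\nu_\infty(y)\ge0$$

for every real polynomial $f$, and hence for every real continuous $f$. Concentrating $f$ near finitely many points shows that $[K_\infty(x_j,x_l)]\succeq0$ whenever the $x_j$ lie in $\operatorname{supp}\nu_\infty\setminus\{0\}$.

This support has an accumulation point $x_*>0$. Otherwise some monic polynomial $q_0$ would vanish on its part in $[\beta_*/2,1]$. Then $\int x^{2d}q_0^2\,d\nu_\infty\le C(\beta_*/2)^{2d}$, which for large $d$ contradicts the limit of (13).

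Put $w(x)=(x-x_*)/(x+x_*)$ and expand

$$K_\infty(x,y)=\sum_{j,l\ge0}k_{jl}\,w(x)^jw(y)^l .$$

The series converges for all $x,y$ in the right half-plane. Taking divided differences at support points tending to $x_*$ shows that every leading section of $[k_{jl}]$ is positive semidefinite. So $K_\infty(x,\bar x)\ge0$ throughout the half-plane. By the identity in (16), this contradicts (19). □

The compactness argument gives no numerical value for $m_0$.

### 3.3. The number of negative eigenvalues.

From now on we assume that

$$\beta_j\ge\beta_*>0\qquad(m/2\le j\le m), \tag{20}$$

and constants may depend on $\kappa$ and $\beta_*$. We need two lemmas. The first finds a region next to the imaginary axis on which $\operatorname{Re}\chi$ is negative. The second converts evaluations off the spectrum into test vectors.

**LEMMA 3.3.** *There is $\omega_0>0$ such that, for all large $m$, $|\chi|\le Cm^2\xi$ in the right half-plane and $\operatorname{Re}\chi\le-\xi$ on*

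$$U=\{x:\ \operatorname{Re}x>0,\ |x-i\omega_0|\le\omega_0/4\}.$$

*Proof.* By (9), $E'u=F/D$. Hence (7) and (15) give

$$z-z_1=\frac1{2\pi}\int(u-g)(i\omega)\,(F/D)(-i\omega)\,d\omega-SE .$$

Since $|D|\ge\sqrt a$, the bounds (7) and (10) imply $\|z-z_1\|\le C\xi$. Using (15) again, we have, uniformly for $\operatorname{Re}x>0$,

$$\psi(x)=\frac1{2\pi i}\int\frac{F(s)F(-s)}{D(s)(x+s)^2}\,ds+O(\xi). \tag{21}$$

We move the path from the imaginary axis to the line $s=a/(2m)+i\omega$, crossing no poles. On this line

$$|F(s)F(-s)|\le\Big(1-\frac1{2m}\Big)^{-m}|F(i\omega)|^2\le2|F(i\omega)|^2,\qquad |x+s|\ge\frac a{2m}.$$

This proves the first assertion.

By Lemma 3.1(b), $\mu_{12}\le Cm^{-6}\xi$. So the range $|\omega|\ge m^{-1/4}$ carries at most $Cm^{-3}\xi$ of $\|F\|_L^2$, and it contributes $O(\xi/m)$ to (21). On the remaining range, for fixed $\omega_0\le1$, the factor $1/(D(s)(x+s)^2)$ differs from $1/(D(0)x^2)$ by $o(1)$, uniformly for $x\in U$. Finally, $\frac1{2\pi i}\int F(s)F(-s)\,ds=\xi$ and $D(x)=D(0)+O(|x|)$. For $m$ large in terms of $\omega_0$, we conclude that

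$$\chi(x)=\beta^4\xi\big[D(0)^{-2}x^{-2}+O(1/\omega_0)\big]\qquad(x\in U),$$

where the implied constant does not depend on $\omega_0$.

On $U$ we have $\operatorname{Re}x^{-2}\le-1/(2\omega_0^2)$. Also $1\le D(0)\le1+\kappa^2$ and $\beta\ge\beta_*$. Any sufficiently small $\omega_0$ therefore works. □

Let $\Pi=\{\operatorname{Re}x>a/2\}$, and let $\|G\|_\infty$ denote the supremum of $|G|$ on $\Pi$.

**LEMMA 3.4.** *Let $\Omega\subset\Pi$ be compact. There are an integer $L$ and a constant $C$, which may also depend on $\Omega$, with the following property. Let $1\le j\le m/(2L)$, and let $\alpha$ be a complex measure on $\Omega$ of total variation at most $1$. Then there is $f(x)=\sum_{r=j}^{Lj}c_rx^r$ with $\sum|c_r|\le C^j$ such that*

$$\Big|\int G\,d\alpha-\int Gf\,d\nu\Big|\le2^{-j}\|G\|_\infty$$

*for every bounded analytic function $G$ on $\Pi$.*

*Proof.* By the Hahn–Banach theorem, a linear functional dominated by a sum of two seminorms is a sum of functionals dominated by each. It therefore suffices to prove

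$$\max_\Omega|G|\le2^{-j}\|G\|_\infty+C^j\max_{j\le r\le Lj}\Big|\int x^rG\,d\nu\Big|. \tag{22}$$

We may assume that $\|G\|_\infty=1$ and that $|G(x_1)|>2^{-j}$ for some $x_1\in\Omega$.

Fix concentric discs $U_0\Subset U_1\Subset U_2\Subset\Pi$ with $\Omega\cup[a,1]\subset U_0$. By Jensen's inequality, $G$ has $d\le Cj$ zeros in $U_1$. Let $q$ be the monic polynomial with these zeros. The function $G/q$ has no zeros in $U_1$. It has modulus at most $C^j$ there, by the maximum principle on $U_2$, and at least $C^{-j}$ at $x_1$. Harnack's inequality for $\log(C^j/|G/q|)$ then gives $|G/q|\ge C^{-j}$ on $U_0$, with a larger $C$.

If $L$ is large enough that $d\le Lj\le m/2$, then (13) and (20) give

$$\int|G|^2d\nu\ge C_0^{-j},$$

where $C_0$ does not depend on $L$.

The function $x^{-j}\overline{G(\bar x)}$ is analytic and bounded by $(2\kappa)^j$ in the disc $|x-1|<1-a/2$. For $L$ large, its Taylor polynomial $h$ of degree $(L-1)j$ about $1$ approximates it on $[a,1]$ to within $\frac12C_0^{-j}$. Hence $|\int x^jhG\,d\nu|\ge\frac12C_0^{-j}$. The moduli of the coefficients of $h$ sum to at most $C^j$. So the last maximum in (22) is at least $C^{-j}$, and (22) follows. □

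**THEOREM 3.5.** *There are $c>0$ and $m_1$, depending only on $\kappa$ and $\beta_*$, such that if $p=1$, $m\ge m_1$ and (20) holds, then $X_m^{GM}$ has at least $cm$ negative eigenvalues.*

*Proof.* We first find a large space of measures on which $K$ is negative, and then transfer it to $X$.

For complex measures with compact support in $\Pi$, write

$$[\alpha_1,\alpha_2]=\iint K(x,\bar y)\,d\alpha_1(x)\,\overline{d\alpha_2(y)}.$$

Map the unit disc $\mathbb D$ onto the right half-plane by $x(w)=i\omega_0+(1+w)/(1-w)$. Let $\Omega\subset\Pi$ be the image of $\{|w|\le1/4\}$, and put $\tilde\chi(w)=\chi(x(w))=\sum_l\tilde\chi_lw^l$. Then

$$\frac{4K\big(x(w),\overline{x(v)}\big)}{(1-w)^2(1-\bar v)^2}=\frac{\tilde\chi(w)+\overline{\tilde\chi(v)}}{(1-w\bar v)^2}. \tag{23}$$

The right-hand side is the kernel of a Toeplitz operator on the Bergman space of $\mathbb D$, whose norm is $\|q\|_{\mathbb D}^2=\frac1\pi\int_{\mathbb D}|q|^2$.

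For a polynomial $q=\sum q_lw^l$, Cauchy's formula provides a measure $\alpha_q$ on $\partial\Omega$ with

$$\int G\,d\alpha_q=\sum_l\frac{\bar q_lG_l}{l+1},\qquad\text{where}\quad \frac{2G(x(w))}{(1-w)^2}=\sum_lG_lw^l .$$

Its total variation is at most $C^{1+\deg q}\|q\|_{\mathbb D}$. Expanding (23) gives

$$[\alpha_q,\alpha_q]=2\operatorname{Re}\sum_{l\ge r}\frac{\bar q_lq_r\tilde\chi_{l-r}}{l+1}=\frac2\pi\int_{\mathbb D}(\operatorname{Re}\tilde\chi)\,|q|^2. \tag{24}$$

Choose $\varepsilon\in(0,1)$ so that $x(w)\in U$ whenever $w\in\mathbb D$ and $|1+w|\le\varepsilon$. On the rest of $\mathbb D$ we have $|1-w|^2\le4-\varepsilon^2$. Fix a small disc in $\mathbb D$ on which $|1-w|^2\ge4-\varepsilon^2/2$. Consider the $d$-dimensional space

$$\mathcal Q=\{(1-w)^{M_1d}h(w):\ \deg h<d\}.$$

Apply (P) to $h$ on the small disc. For $q\in\mathcal Q$, the proportion of $\|q\|_{\mathbb D}^2$ that comes from $|1+w|>\varepsilon$ is then at most

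$$C^d\Big(\frac{4-\varepsilon^2}{4-\varepsilon^2/2}\Big)^{M_1d}.$$

Fix the integer $M_1$ so that this is at most $2^{-d}$.

Let $d=\lfloor\theta_1m\rfloor$, with $\theta_1>0$ to be chosen. By (24) and Lemma 3.3, for large $m$,

$$[\alpha_q,\alpha_q]\le\big(-2+Cm^22^{-d}\big)\xi\|q\|_{\mathbb D}^2\le-\xi\|q\|_{\mathbb D}^2\qquad(q\in\mathcal Q).$$

An orthonormal basis of $\mathcal Q$ thus yields measures $\alpha_1,\dots,\alpha_d$ on $\Omega$, each of total variation at most $C_1^d$, such that

$$\big([\alpha_k,\alpha_l]\big)_{k,l=1}^d\preceq-\xi I. \tag{25}$$

The constant $C_1$ does not depend on $\theta_1$.

Now let $j=\lfloor\theta m\rfloor$ with $0<\theta\le1/(4L)$. Apply Lemma 3.4 to $C_1^{-d}\alpha_k$, and multiply the resulting polynomial by $C_1^d$ to get $f_k$. Define $y_k\in\mathbb C^m$ by $y_k^*=E'f_k(T)$. By Lemma 3.3, $|K|\le Cm^2\xi$ on $\Pi\times\Pi$. Replacing one measure at a time therefore gives

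$$\big|[f_k\nu,f_l\nu]-[\alpha_k,\alpha_l]\big|\le Cm^2C_1^{2d}2^{-j}\xi .$$

For large $m$, Lemma 3.1(b) gives $\mu_r\le(3L\theta)^{r/2}\xi$ for even $r\le2Lj$, and the Cauchy–Schwarz inequality extends this to odd $r$. Hence Lemma 3.1(c) gives

$$\big|y_k^*Xy_l-[f_k\nu,f_l\nu]\big|\le5C_1^{2d}C^{2j}(3L\theta)^{(j-1)/2}\xi .$$

Fix $\theta$ so small that this is at most $C_1^{2d}2^{-j}\xi$ for large $m$. Then fix $\theta_1$ so that $C_1^{2\theta_1}\le2^{\theta/2}$.

With these choices, each entry of $(y_k^*Xy_l)$ differs from the corresponding entry of the matrix in (25) by at most $Cm^22^{-\theta m/2}\xi$. For large $m$ the matrix $(y_k^*Xy_l)$ is therefore negative definite, and $X$ has at least $d$ negative eigenvalues. □

## 4. Numerical examples.

In both examples $A$ is tridiagonal and $B$ is the first coordinate vector. Then $V_m$ consists of the first $m$ coordinate vectors, and the calculations can be done exactly.

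*Example 1.* Let $A=\operatorname{tridiag}(1,-2,1)$, of any order $N\ge5$. Theorem 3.2 applies to $A/4$ with $\beta_*=1/4$. So $X_m^{GM}$ is indefinite for $m_0\le m<N$, with one $m_0$ serving for every $N$, although the condition number grows like $N^2$.

Indefiniteness occurs as early as the fourth step. Substitution in (3) verifies that

$$X_4^{GM}=\frac1{5888525941}\begin{bmatrix}1762650264&583208217&201594816&58588176\\583208217&377270426&179212458&59756944\\201594816&179212458&101064300&36005603\\58588176&59756944&36005603&12722358\end{bmatrix}.$$

The trailing $2\times2$ minor is negative, because

$$101064300\cdot12722358<1.29\cdot10^{15}<36005603^2 .$$

*Example 2.* Let $A=\frac16\operatorname{tridiag}(1,-4,1)$, for which we may take $\kappa=3$ and $\beta_*=1/6$. Here $F(s)=6/U_m(2+3s)$, where $U_m$ is the Chebyshev polynomial of the second kind. For all large $m<N$, Theorem 3.5 gives at least $cm$ negative eigenvalues, and Remark 2.2 gives

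$$-\lambda_{\min}(X_m^{GM})\asymp m^{-1/2}(7+4\sqrt3)^{-m}.$$

The residual is much larger. In the basis $[V_m\ Q_{m+1}]$ it contains the blocks $\mathcal L(X^A-X)$ and $\beta XE$, so

$$\|R_m(X)\|_F\ge c\|X^AE\|=c\|F(T)b\|\ge cF(1)\asymp(5+2\sqrt6)^{-m}.$$

Since $7+4\sqrt3\approx13.9$ and $5+2\sqrt6\approx9.9$, the negative eigenvalues are exponentially smaller than the residual. A fixed proportion of the spectrum can thus have the wrong sign and still be hard to notice in floating point arithmetic.

## 5. Conclusions.

For symmetric negative definite $A$, minimising the Frobenius norm of the residual destroys semidefiniteness at every large step that is not exponentially close to breakdown. The splitting $X_m^{GM}=W-S$ gives the size of the defect and supplies the semidefinite replacement $W$. For a single input with subdiagonal entries bounded below, the loss occurs within a number of steps independent of the condition number. For a fixed condition number it eventually affects a fixed proportion of the eigenvalues.

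The following questions are not settled here.

- What is the least $m_0(\beta_*)$ in Theorem 3.2?
- Does the proportion of negative eigenvalues converge in Example 2?
- Do Theorems 3.2 and 3.5 hold for $p>1$?
- What replaces the splitting (7) when $A$ is not symmetric?
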